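# Structural EM on discrete datasets with overlapping variables: a sharp threshold and nearly complete graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn causal structure from datasets with overlapping variables is to stack them and run Structural EM. Tillman, Danks and Glymour observed that this yields complete or almost complete graphs, and that more data does not help. We determine when the algorithm works and what it returns when it fails. We consider a fixed set of discrete variables with a positive distribution, incomplete datasets of proportional sizes, and exact search over all DAGs.

Suppose that $M$ of the $N$ records are complete. With the BIC penalty, Structural EM recovers every faithful structure from every starting point if and only if $M\gg N/\log N$. The score that it climbs needs only $M\gg\log N$. With the best penalty proportional to dimension, the threshold is $N^{2/3}$.

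If $M=0$, then from almost every fully connected start, with probability tending to one, every graph visited has all of its missing edges inside one dataset, whatever the true graph is. For BIC the same holds when $\log^2N\ll M\ll N/\log N$ and no variable is binary. When $M=0$ and parameters are generic, sparse starts fail too: stopped at a fixed tolerance, the BIC version joins every two variables that were never measured together.

## 1 Introduction

Studies of the same system often record different variables. A researcher who wants one causal model of the system can learn a structure from each study and then search for global structures that agree with all of them. This is the approach of the ION algorithm of Tillman, Danks and Glymour [1] and its successors [2][3]. Alternatively, the researcher can stack the studies and treat the unrecorded variables as missing values. The standard tool for this is Friedman's Structural EM [4][5], whose scheme also underlies recent methods such as [6]. It completes the data using the current model, learns a new model from the completed data, and repeats.

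The second approach failed in the experiments of [1]. Structural EM returned complete or almost complete graphs despite restarts, and its false edges persisted as the samples grew. The authors pointed to local maxima, and to the assumption that values are missing at random. That assumption in fact holds when all studies sample one population, since the pattern of a record depends only on the study it came from.

Existing theory does not explain the failure. Friedman [5] proved that the score converges, but left the nature of the limit points open and suggested restarts. Jiang, Nguyen and Rao [7] proved consistency of the same kind of iteration under regularity conditions. Balov [8] and Bodewes and Scutari [9] found the penalties that make a different, imputation-free score consistent. It is known that likelihood ratios and information criteria computed from completed data need a correction for missing information [10][11]. As far as we know, none of this work covers a vanishing fraction of complete records, or says which graph is returned.

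We answer both questions for discrete variables with a positive distribution and exact search over all DAGs. In the first three results the variables are fixed and the incomplete datasets grow in proportion. Of the $N$ records, $M$ are complete. The penalty is $\lambda$ per parameter, where $1\ll\lambda\ll N$. All conclusions hold with probability tending to one.

- **Threshold (theorem 3.1).** Structural EM recovers every faithful structure from every start if and only if $M\gg\max\{N/\lambda,\sqrt{N\lambda}\}$. The global maximizer of its score needs only $M\gg\lambda$.
- **Output (theorem 3.3).** If $M=0$, then from almost every fully connected start, every iterate has all of its missing edges inside a single dataset. The same holds if $\lambda^2\ll M\ll N/\lambda$ and the binary variables all lie in one incomplete dataset.
- **Sparse starts (theorem 3.4).** Let $M=0$, let the initial graph be arbitrary, and let the true and initial parameters be generic. Then every pair of variables never measured together is joined during the first $o(\sqrt{N/\lambda})$ iterations. For BIC this covers any run stopped at a fixed tolerance.
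- **Scattered missing values (theorem 4.1).** Take $n\to\infty$ independent fair bits and delete entries independently at any fixed rate. The BIC version has a fixed point with a node of $n-1$ parents, for sample sizes from exponential to doubly exponential in $n$.

The threshold has a simple reading. The structure step treats the completed data as $N$ real records, so it erases dependences smaller than $\sqrt{\lambda/N}$ and keeps larger ones. Some dependences can be seen only in the complete records. Their sampling noise has size $M^{-1/2}$ and must be erased. A true dependence of this kind is restored at a rate of only $M/N$ per iteration and must be kept. So we need $M^{-1/2}\ll\sqrt{\lambda/N}\ll M/N$.

Section 2 fixes notation. Section 3 states the algorithm and proves the first three results. Section 4 gives examples and the fourth result, and section 5 concludes.

## 2 Formal preliminaries

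Let $\mathcal V$ be a set of $n\ge2$ variables, each with finitely many values and at least two. Let $\Omega$ be the set of joint values, and $\Delta$ the set of strictly positive distributions on $\Omega$. A *table* is a real function on $\Omega$. Products and quotients of tables are entrywise, and $|\cdot|$ is the $\ell_1$ norm.

The marginal of a table $h$ on $\mathbf S\subseteq\mathcal V$ is written $h^{\mathbf S}$. A sum without an index runs over the values of the variables in its summand. We often use Pinsker's inequality, $|R-Q|^2\le2\,\mathrm{KL}(R\|Q)$.

For a DAG $\mathcal H$ on $\mathcal V$, let $\mathcal M(\mathcal H)$ be the set of $Q\in\Delta$ that factorize according to $\mathcal H$. Let $d(\mathcal H)<|\Omega|$ be its number of free parameters. "Almost every" refers to Lebesgue measure on the conditional probability tables. A member of $\mathcal M(\mathcal H)$ is *faithful* to $\mathcal H$ if all of its conditional independences are d-separations of $\mathcal H$. We use three standard facts.

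- **(F1)** $\mathcal M(\mathcal H)$ is a connected analytic submanifold of dimension $d(\mathcal H)$, closed in $\Delta$. For $R\in\Delta$, the function $\mathrm{KL}(R\|\cdot)$ is minimized on it at $\prod_V R(V\mid\mathbf{Parents}(V))$.
- **(F2)** Almost every $P\in\mathcal M(\mathcal G)$ is faithful to $\mathcal G$ [12]. If $P$ is faithful to $\mathcal G$ and $P\in\mathcal M(\mathcal H)$, then $\mathcal H$ is Markov equivalent to $\mathcal G$ or $d(\mathcal H)>d(\mathcal G)$. Indeed, $\mathcal H$ is reached from $\mathcal G$ by covered edge reversals, which preserve the model, and edge additions, which raise $d$ [13].
- **(F3)** Suppose $X$ precedes $Y$ in a topological order of $\mathcal H$ and is not a parent of $Y$. Then, throughout $\mathcal M(\mathcal H)$, $X$ and $Y$ are independent given the other predecessors of $Y$.

For a statement $\sigma=(X\perp Y\mid\mathbf Z)$, put $\mathbf S=\{X,Y\}\cup\mathbf Z$ and define the *defect*
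$$D_\sigma(Q)=Q^{\mathbf S}Q^{\mathbf Z}-Q^{X\mathbf Z}Q^{Y\mathbf Z}.$$
It vanishes exactly when $\sigma$ holds in $Q$. Let $\mathcal N_{\mathbf S}$ be the space of tables that depend only on $\mathbf S$ and sum to zero over each variable of $\mathbf S$. Its dimension is $\prod_{V\in\mathbf S}(r_V-1)$, where $r_V$ is the number of values of $V$. For $h\in\mathcal N_{\mathbf S}$,
$$D_\sigma(Q+h)=D_\sigma(Q)+Q^{\mathbf Z}h^{\mathbf S}.\tag{1}$$

**The data.** Fix proper subsets $\mathbf V_1,\dots,\mathbf V_k$ with union $\mathcal V$, and positive weights $w_1,\dots,w_k$ with sum 1. Put $\mathbf V_0=\mathcal V$, and write $Q^i$ for $Q^{\mathbf V_i}$. There are $N$ independent draws from some $P\in\Delta$, and dataset $i$ records $\mathbf V_i$ for $N_i$ of them. We take
$$N_0=M\le N/2,\qquad N_i=w_i(N-M)+O(1)\quad(i\ge1).$$
Let $\hat P^i$ be the empirical distribution of dataset $i$, and let $a_i=N_i/N$. Terms with $i=0$ are dropped when $M=0$.

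Both $M$ and $\lambda$ depend on $N$, with $\lambda\to\infty$ and $\lambda/N\to0$. BIC is the case $\lambda=\frac12\log N$. Put
$$\eta=M/N,\qquad\varepsilon=\sqrt{\lambda/N}.$$
"With high probability" (w.h.p.) means with probability tending to 1, and $a\ll b$ means $a/b\to0$. The positive constants $c,C$ do not depend on $N$ or on the iteration number. We always work on the event, which holds w.h.p., that $\hat P^1,\dots,\hat P^k$ are positive.

The log-likelihood and the score, per record, are
$$\ell(Q)=\sum_{i=0}^ka_i\sum\hat P^i\log Q^i,\qquad f(\mathcal H,Q)=\ell(Q)-\varepsilon^2d(\mathcal H)\quad\text{for }Q\in\mathcal M(\mathcal H).$$
Let $\delta_i=\max|\hat P^i/P^i-1|$ and $\zeta=\sum_ia_i\delta_i^2$. Then $\mathbb E\zeta\le C/N$, uniformly for $P$ in a compact subset of $\Delta$.

Up to a constant, $\ell(Q)$ equals $-\sum_ia_i\mathrm{KL}(\hat P^i\|Q^i)$. Also $\mathrm{KL}(\hat P^i\|P^i)\le\delta_i^2$. Hence, for all $Q$ and all $s\ge0$,
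$$\ell(Q)\le\ell(P)+\zeta,\qquad\ell(Q)\ge\ell(P)-s\ \Longrightarrow\ \sum_ia_i|Q^i-P^i|^2\le6(s+\zeta).\tag{2}$$

## 3 The Structural EM algorithm with overlapping variables

Completing every record with the conditional distribution given by $Q$ produces the distribution
$$R(Q)=Q\,g_Q,\qquad g_Q=\sum_{i=0}^ka_i\frac{\hat P^i}{Q^i}.$$
Note that $g_Q$ is the gradient of $\ell$. The *cost* of a candidate model $(\mathcal H',Q')$ on the completed data is
$$J_Q(\mathcal H',Q')=\mathrm{KL}(R(Q)\|Q')+\varepsilon^2d(\mathcal H').$$
Minimizing the cost is the same as maximizing the expected penalized log-likelihood. Algorithm 1 is therefore the procedure of [4].

---

**Input**: the datasets, a DAG $\mathcal H_0$, and $Q_0\in\mathcal M(\mathcal H_0)$

1. **for** $t=0,1,2,\dots$ **do**
2. $\quad R_t\leftarrow R(Q_t)$
3. $\quad(\mathcal H_{t+1},Q_{t+1})\leftarrow$ any minimizer of $J_{Q_t}(\mathcal H,Q)$ over all DAGs $\mathcal H$ and all $Q\in\mathcal M(\mathcal H)$
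4. **end**

**Algorithm 1**: Structural EM

---

A pair $(\mathcal H,Q)$ is a *fixed point* if it minimizes $J_Q$. The usual EM decomposition [14] reads
$$\ell(Q')-\ell(Q)=\sum R(Q)\log\frac{Q'}{Q}+\sum_ia_i\sum_{x}\hat P^i(x)\,\mathrm{KL}\big(Q(\cdot\mid x)\,\|\,Q'(\cdot\mid x)\big).$$
By joint convexity, the last term is at least $\mathrm{KL}(R(Q)\|R(Q'))$. Thus
$$f(\mathcal H',Q')-f(\mathcal H,Q)\ge J_Q(\mathcal H,Q)-J_Q(\mathcal H',Q')+\tfrac12|R(Q)-R(Q')|^2.\tag{3}$$
In particular, $f_t=f(\mathcal H_t,Q_t)$ never decreases. A complete DAG fits $R_t$ exactly, so we also have
$$\mathrm{KL}(R_t\|Q_{t+1})\le|\Omega|\varepsilon^2,\qquad|Q_{t+1}-R_t|\le C\varepsilon.\tag{4}$$

### 3.1 When the algorithm is correct

Call algorithm 1 *reliable* if the following holds for every DAG $\mathcal G$ and every $P\in\mathcal M(\mathcal G)$ faithful to it. With high probability, every run from every starting point has $\mathcal H_t$ Markov equivalent to $\mathcal G$ for all large $t$.

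**Theorem 3.1** (threshold). Algorithm 1 is reliable if and only if
$$M\gg\max\{N/\lambda,\ \sqrt{N\lambda}\}.$$
By contrast, if $M\gg\lambda$ and $P$ is faithful to $\mathcal G$, then w.h.p. the graph of every global maximizer of $f$ is Markov equivalent to $\mathcal G$.

*Proof.* **The global maximizer.** Let $(\mathcal H,Q)$ maximize $f$. Comparing it with $(\mathcal G,P)$ and using (2) gives $|Q-P|^2=O_P(\lambda/M)$, which tends to 0. There are finitely many models and they are closed, so w.h.p. $P\in\mathcal M(\mathcal H)$. By (2) again,
$$\varepsilon^2\big(d(\mathcal H)-d(\mathcal G)\big)\le\zeta=o_P(\varepsilon^2).$$
So $d(\mathcal H)\le d(\mathcal G)$, and (F2) applies.

**Sufficiency.** The hypothesis says that $1/M\ll\varepsilon^2$ and $\varepsilon\ll\eta$. In particular $M\to\infty$, so w.h.p. every $\delta_i\le1/4$.

For fixed data, $R_t\ge\eta\hat P^0$, and $Q_{t+1}\ge(\min R_t)^n$ by (F1). So a run stays in a compact subset of $\Delta$. Since $f_t$ converges, (3) shows that the decrease in cost at line 3 tends to 0. Hence every limit point of the run is a fixed point. It suffices to show that w.h.p. every fixed point has a correct graph.

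Let $(\mathcal H,Q)$ be a fixed point. The bounds below are uniform over fixed points. Put $g=g_Q$ and $\chi_i^2=\sum(P^i-Q^i)^2/Q^i$. Then
$$\sum(P-Q)(g-1)=\sum_ia_i\Big(\chi_i^2+\sum\frac{(P^i-Q^i)(\hat P^i-P^i)}{Q^i}\Big).$$
By Cauchy–Schwarz, the inner sum has absolute value at most $\delta_i\chi_i\sqrt{1+\chi_i^2}\le\delta_i^2+\chi_i^2/2$. Therefore
$$\tfrac12\sum_ia_i\chi_i^2\le\sum(P-Q)(g-1)+\zeta.\tag{5}$$

We first use (5) to show that $Q$ is close to $P$. By (4),
$$\sum Q\,(g\log g-g+1)\le|\Omega|\varepsilon^2,$$
and every term is nonnegative. An entry with $g\ge e^2$ would contribute at least $Qg\ge\eta\min\hat P^0\gg\varepsilon^2$. So $g<e^2$ everywhere, and it follows that $\sum Q(g-1)^2\le C\varepsilon^2$.

Now (5) and Cauchy–Schwarz give $\eta\chi_0^2\le C\varepsilon\chi_0+2\zeta$. Hence $\chi_0\le C(\varepsilon/\eta+\sqrt{\zeta/\eta})$, which tends to 0 in probability. So w.h.p. $P\in\mathcal M(\mathcal H)$ and $|g-1|\le C\varepsilon$.

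We then use (5) again to get the exact rate. The point $Q$ maximizes $\sum R(Q)\log Q'$ over $Q'\in\mathcal M(\mathcal H)$. So $\sum h(g-1)=0$ for every $h$ tangent to $\mathcal M(\mathcal H)$ at $Q$. Since $P$ lies on the same manifold, $P-Q$ is a tangent vector plus $O(\chi_0^2)$. The right side of (5) is thus at most $C\varepsilon\chi_0^2+\zeta$. As $\varepsilon\ll\eta=a_0$, we get $\sum_ia_i\chi_i^2\le4\zeta$.

It follows that $\chi_0=O_P(M^{-1/2})$ and $|g-1|\le C\sum_ia_i(\chi_i+\delta_i)=O_P(N^{-1/2})$. Therefore
$$\mathrm{KL}(R(Q)\|P)=O_P(1/M)=o_P(\varepsilon^2).$$
The inequality $J_Q(\mathcal H,Q)\le J_Q(\mathcal G,P)$ now forces $d(\mathcal H)\le d(\mathcal G)$, and (F2) applies.

**Necessity.** Let $\mathcal K$ be a complete DAG with last two nodes $X,Y$. Let $\mathcal K^-$ be $\mathcal K$ without the edge between them. Take $P_*$ faithful to $\mathcal K^-$. Its only independence between two variables is $\sigma=(X\perp Y\mid\text{the rest})$.

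Take a nonzero $h\in\mathcal N_{\mathcal V}$ and put $P_\tau=P_*+\tau h$. All the $P_\tau$ have the same marginals on $\mathbf V_1,\dots,\mathbf V_k$. By (1), for small $\tau>0$ the distribution $P_\tau$ is faithful to $\mathcal K$ and lies at distance at least $c\tau$ from $\mathcal M(\mathcal K^-)$.

An incomplete DAG whose model contains $P_*$ entails $\sigma$, by (F3). Its dimension is then at most $d(\mathcal K^-)$, so it is equivalent to $\mathcal K^-$ by (F2). Hence, when the completed distribution is near $P_*$, line 3 chooses between the models of $\mathcal K$ and $\mathcal K^-$.

If the condition of the theorem fails, one of three cases holds along a subsequence.

*(i) $M$ is bounded.* Fix a small $\tau>0$. The likelihood ratio of the data under $P_\tau$ and $P_*$ is bounded above and below. So two disjoint events cannot have probability tending to 1 under $P_\tau$ and under $P_*$ respectively. The algorithm is not reliable.

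*(ii) $M\to\infty$ and $\eta=O(\varepsilon)$.* Let the truth be $P_\tau$, and let $Q$ maximize $\ell$ on $\mathcal M(\mathcal K^-)$. The maximizer exists w.h.p., because $\hat P^0>0$.

Every $Q'\in\mathcal M(\mathcal K^-)$ satisfies $\sum h\log Q'=0$. So on this model $\ell$ does not change if we replace $\hat P^0$ by $\hat P^0-\tau h=P_*+O_P(M^{-1/2})$. Applying (2) to the modified data gives $\sum_ia_i|Q^i-P_*^i|^2=O_P(1/N)$. Hence $Q\to P_*$ and
$$g_Q-1=\eta\tau h/Q+O_P(N^{-1/2}).$$
It follows that $\mathrm{KL}(R(Q)\|Q)\le C\tau^2\eta^2+O_P(1/N)$, with $C$ independent of $\tau$. For a small fixed $\tau$ this is w.h.p. less than $\varepsilon^2$, so $\mathcal K$ has a larger cost. By (3), no other member of $\mathcal M(\mathcal K^-)$ has a smaller cost. Thus $(\mathcal K^-,Q)$ is a fixed point, and it omits a true edge.

*(iii) $M\to\infty$ and $M\varepsilon^2=O(1)$.* Let $Q$ maximize $\ell$ on $\Delta$. Then $R(Q)=Q$, by (3).

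Suppose first that the data come from $P_\tau$ with $\tau=b/\sqrt M$. By (2) and Markov's inequality, $|Q-P_\tau|\le C/\sqrt M$ with probability at least $1/2$ for large $N$, where $C$ does not depend on $b$. For a large constant $b$, this event implies
$$\min_{Q'\in\mathcal M(\mathcal K^-)}\mathrm{KL}(Q\|Q')\ge\frac{(cb-C)^2}{2M}>|\Omega|\varepsilon^2.$$
On this event $(\mathcal K,Q)$ is a fixed point.

Under $P_*$, the likelihood ratio of the data has second moment $(1+\tau^2\sum h^2/P_*)^M\le e^{Cb^2}$. By Cauchy–Schwarz, the same event has probability at least $e^{-Cb^2}/4$ under $P_*$. For that truth the fixed point contains a false edge. □

For BIC the threshold is $N/\log N$. The maximum in the theorem is smallest at $\lambda=N^{1/3}$, where it equals $N^{2/3}$. The bad starting points in (ii) and (iii) are natural ones: each is the maximum likelihood fit of a fixed DAG.

### 3.2 What the algorithm returns

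We next show that typical runs fail below the threshold. We compare a run with the iterates of the population map
$$E(Q)=Q\sum_{i=1}^kw_i\frac{P^i}{Q^i},$$
which is defined for all positive tables $Q$. Put
$$\mathcal N=\{h:h^1=\dots=h^k=0\},\qquad\mathcal F=\Delta\cap(P+\mathcal N),\qquad\gamma(Q)^2=\sum_{i=1}^kw_i\mathrm{KL}(P^i\|Q^i).$$
So $\mathcal F$ consists of the distributions that the incomplete datasets cannot tell from $P$. The orthogonal complement $\mathcal L$ of $\mathcal N$ is spanned by the functions that depend on only one of $\mathbf V_1,\dots,\mathbf V_k$.

**Lemma 3.2** (limit map). Let $B=\{Q\in\Delta:\mathrm{KL}(P\|Q)\le r\}$ for some $r>0$.

1. $B$ is compact and convex, and $\mathrm{KL}(P\|E(Q))\le\mathrm{KL}(P\|Q)$. On $B$, the function $\gamma$ is Lipschitz, and $\gamma(E(Q))\le\rho\gamma(Q)$ for some $\rho<1$.
2. The iterates $E^t(Q)$ converge to a point $\pi(Q)\in\mathcal F$. On $B$ we have $|Q-\pi(Q)|\le C\gamma(Q)$.
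3. $\pi(Q)$ is analytic jointly in $P$ and $Q$. At $\bar Q\in\mathcal F$, its derivative $\Pi_{\bar Q}$ in $Q$ is the projection onto $\mathcal N$ that annihilates $\bar Q\varphi$ for all $\varphi\in\mathcal L$.
4. The preimage under $\pi$ of a null subset of $\mathcal F$ is null in $\Delta$.

*Proof.* Put $g=E(Q)/Q$. As in the classical convergence proof for such iterations [15], Jensen's inequality gives
$$\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|E(Q))=\sum P\log g\ge\gamma(Q)^2.$$
The set $B$ is compact because $P>0$. On $B$, $\gamma$ is comparable to $\sum_{i\ge1}|P^i-Q^i|$, so $|g-1|\le C\gamma$. The gradient of $\gamma^2$ along $\Delta$ is $1-g$, so $\gamma$ is Lipschitz.

Conversely, bounding each divergence by the chi-squared distance gives $\gamma^2\le\sum(P-Q)(g-1)$. Since $g-1\in\mathcal L$, we may replace $P-Q$ here by its component in $\mathcal L$, which has size $O(\gamma)$. So $\gamma\le C|g-1|$. The EM decomposition now yields
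$$\gamma(Q)^2-\gamma(E(Q))^2\ge\mathrm{KL}(E(Q)\|Q)\ge c\,\gamma(Q)^2.$$
This proves part 1. Part 2 follows because $|E(Q)-Q|\le C\gamma(Q)$.

For part 3, fix $\bar Q\in\mathcal F$ and put $Ah=\bar Q\sum_iw_ih^i/\bar Q^i$. In the inner product $\sum hh'/\bar Q$, the map $A$ is a convex combination of orthogonal projections. Its kernel is $\mathcal N$ and its range is $\bar Q\mathcal L$. So $I-A$ fixes $\mathcal N$ and strictly contracts $\bar Q\mathcal L$. Let $\|h\|_*$ be the norm of the component of $h$ in $\bar Q\mathcal L$.

For complex $(P',Q)$ near $(P,\bar Q)$, the map $E$ built from $P'$ satisfies
$$E(Q)-Q=-A(Q-P')+o(\|Q-P'\|_*).$$
So $\|Q-P'\|_*$ shrinks geometrically under iteration and bounds the step lengths. The iterates therefore converge uniformly on a complex neighborhood. Their limit is holomorphic there, with derivative $\lim_t(I-A)^t$ at $\bar Q$. Analyticity at other points follows from $\pi=\pi\circ E^t$.

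Finally, $\pi:\Delta\to\mathcal F$ is analytic and is a submersion at the points of $\mathcal F$. It is therefore a submersion off a null set, which gives part 4. □

Call a DAG *nearly complete* if it has a topological order with an initial segment $\mathbf U$, possibly empty, such that:

- $\mathbf U$ lies inside one of $\mathbf V_1,\dots,\mathbf V_k$, and
- every node outside $\mathbf U$ has all earlier nodes as parents.

If no incomplete dataset has more than $s$ variables, such a graph lacks at most $\binom s2$ of the $\binom n2$ possible edges.

**Theorem 3.3** (nearly complete output). Let $P\in\Delta$ be arbitrary and let $\mathcal H_0$ be complete. Assume one of the following.

- (a) $M=0$.
- (b) $\lambda^2\ll M\ll N/\lambda$, and the binary variables, if any, all lie in one of $\mathbf V_1,\dots,\mathbf V_k$.

Then for almost every $Q_0\in\Delta$, w.h.p. $\mathcal H_t$ is nearly complete for all $t$ simultaneously.

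*Proof.* Call $\sigma=(X\perp Y\mid\mathbf Z)$ *unobserved* if its set of variables $\mathbf S$ lies in none of $\mathbf V_1,\dots,\mathbf V_k$. In that case $\mathcal N_{\mathbf S}\subseteq\mathcal N$.

A DAG that is not nearly complete entails an unobserved $\sigma$. To see this, apply (F3) to the last node that lacks some predecessor as a parent. By (4), there is therefore a constant $C_0$ such that
$$|D_\sigma(R_t)|>C_0\varepsilon\ \text{ for all unobserved }\sigma\quad\Longrightarrow\quad\mathcal H_{t+1}\text{ is nearly complete.}\tag{6}$$

**The first iterations.** By (1), no unobserved $D_\sigma$ vanishes identically on $\mathcal F$. The maps $E^t$ and $\pi$ are analytic and fix $\mathcal F$. So, for almost every $Q_0$, all unobserved defects are nonzero at every $E^t(Q_0)$ and at $\bar Q_0=\pi(Q_0)$.

Since $\eta\to0$ and $\varepsilon\to0$, for each fixed $t$ we have $Q_t\to E^t(Q_0)$ and $R_t\to E^{t+1}(Q_0)$ in probability. By (6), the conclusion holds w.h.p. up to any fixed time $t_0$. It remains to control the rest of the run.

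**Case (a).** We show that the rest of the run has small total length. This is a variant of the Łojasiewicz argument for descent methods [16], adapted to changes of graph.

Take a ball $B'$ around $\bar Q_0$ so small that every model meeting it contains $\bar Q_0$. The graphs of these models are nearly complete. We claim that, after shrinking $B'$, w.h.p. each such graph $\mathcal H$ has a number $s_{\mathcal H}\le\sup f$ with
$$0\le s_{\mathcal H}-f(\mathcal H,Q)\le C\Big(J_Q(\mathcal H,Q)-\min_{Q'\in\mathcal M(\mathcal H)}J_Q(\mathcal H,Q')\Big)\tag{7}$$
for all $Q\in\mathcal M(\mathcal H)\cap B'$.

Membership in $\mathcal M(\mathcal H)$ constrains only $Q^{\mathbf U}$, which is a linear function of the tuple $(Q^1,\dots,Q^k)$. So near $\bar Q_0$ the model is the product of a submanifold of such tuples with an open subset of $\mathcal N$. The function $\ell$ depends only on the first factor.

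In a chart of that factor, $\ell$ converges in probability, with two derivatives, to a constant minus $\gamma^2$. This limit has a nondegenerate maximum at the tuple of $P$. So w.h.p. $\ell$ is uniformly strongly concave on a fixed ball of the chart. Let $s_{\mathcal H}$ be the maximum of $f(\mathcal H,\cdot)$ on that ball. Strong concavity gives $s_{\mathcal H}-f(\mathcal H,Q)\le C|\nabla\ell(Q)|^2$, with the gradient taken in the chart.

The function $-J_Q(\mathcal H,\cdot)$ has the same gradient as $\ell$ at $Q$, and has bounded second derivatives. A gradient step therefore lowers the cost by at least $c|\nabla\ell(Q)|^2$. This proves (7).

Put $\theta=\sup f-f_{t_0}$, so that $\theta\le\gamma(E^{t_0}(Q_0))^2+o_P(1)$. Suppose that $Q_{t_0},\dots,Q_t\in B'$. For $t_0\le j\le t$, let $s(j)$ be the least of the numbers $s_{\mathcal H}$ that is at least $f_j$. By (3) and (7),
$$f_{j+1}-f_j\ge c\,\big(s(j)-f_j\big).$$
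The number of steps with $f_{j+1}>s(j)$ is at most the number of DAGs, and each gains at most $\theta$. Every other step gains at most $s(j)-f_j\le\theta$, leaves $s(j)$ unchanged, and shrinks this gap by a factor $1-c$ or better. So (3) gives
$$\sum_{j=t_0}^t|R_{j+1}-R_j|\le\sum_{j=t_0}^t\sqrt{2(f_{j+1}-f_j)}\le C\sqrt\theta.$$
By (4), $|Q_{t+1}-\bar Q_0|\le|R_{t_0}-\bar Q_0|+C\sqrt\theta+C\varepsilon$. For a large fixed $t_0$, w.h.p. this is less than the radius of $B'$, and $Q_{t_0}\in B'$. By induction the run never leaves $B'$, which proves case (a).

**Case (b).** Here the complete records slowly pull the run toward $P$. We show that it follows a line segment which narrowly misses every unobserved independence.

Put $\mu=M^{-1/2}$. The hypotheses give
$$\eta\mu\le\varepsilon\ll\mu,\qquad\varepsilon^2\ll\eta\mu.$$
Define
$$v=\bar Q_0-P,\qquad W=\Pi_P(\hat P^0-P)/\mu,\qquad S(\alpha)=P+\alpha v+(1-\alpha)\mu W.$$
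By the central limit theorem, $W$ converges in law to a nondegenerate Gaussian vector on $\mathcal N$.

Fix $\beta>0$, and let constants depend on it. We work on an event of probability at least $1-\beta-o(1)$ on which $|\hat P^0-P|\le C\mu$, $|\hat P^i-P^i|\le\varepsilon$ for $i\ge1$, and
$$|D_\sigma(S(\alpha))|\ge c(\alpha+\mu)\quad\text{for all }\alpha\in[0,1]\text{ and all unobserved }\sigma.\tag{8}$$

*Justification of (8).* Let $L$ be the derivative of $D_\sigma$ at $P$. For $0<\alpha\le1$ put $\Psi(\alpha,v)=D_\sigma(P+\alpha v)/\alpha$. If $D_\sigma(P)=0$, also put $\Psi(0,v)=Lv$. By (1), for $h\in\mathcal N_{\mathbf S}$,
$$\Psi(\alpha,v+h)=\Psi(\alpha,v)+(P+\alpha v)^{\mathbf Z}h^{\mathbf S}.$$
For fixed $v$, the $h$ that make this vanish for some $\alpha$ lie on a smooth curve. The hypothesis on binary variables gives $\dim\mathcal N_{\mathbf S}\ge2$, so they form a null set. By Fubini's theorem and part 4 of lemma 3.2, $\Psi(\cdot,v)$ has no zero for almost every $Q_0$.

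Since $\mu W\to0$, this proves (8) when $D_\sigma(P)\ne0$. When $D_\sigma(P)=0$, it proves (8) for $\alpha$ bounded away from 0, and shows that $Lv\ne0$. For small $\alpha$ we use
$$D_\sigma(S(\alpha))=\alpha Lv+(1-\alpha)\mu LW+O\big((\alpha+\mu)^2\big).$$
By (1), $L$ has rank at least 2 on $\mathcal N$. So, outside an event of arbitrarily small probability, $LW$ is bounded and lies at distance at least $c$ from the line spanned by $Lv$. This gives (8).

*The run follows the segment.* Take $B$ as in lemma 3.2 with $r=\mathrm{KL}(P\|Q_0)+1$. Its interior contains every $E^t(Q_0)$ and the segment from $\bar Q_0$ to $P$. Put
$$\bar Q_j=\pi(Q_j),\qquad\alpha_j=(1-\eta)^j,\qquad z_j=\alpha_j+\mu,\qquad\kappa_j=\rho^j+\varepsilon.$$
For large $N$ we have $\kappa_j\le z_j$. We prove by induction on $t$ that, for all $j\le t$,
$$Q_j\in B,\qquad\mathcal H_j\text{ is nearly complete},\qquad|\bar Q_j-S(\alpha_j)|\le z_j.\tag{9}$$
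This holds for $t=0$. Assume it for $t$, and consider a step $j<t$. We can write
$$u_j:=Q_{j+1}-E(Q_j)=\eta\big(\hat P^0-E(Q_j)\big)+Q_j\xi_j+R_j\varphi_j,$$
where
$$\xi_j=\sum_{i\ge1}\frac{a_i\hat P^i-(1-\eta)w_iP^i}{Q_j^i},\qquad\varphi_j=\frac{Q_{j+1}}{R_j}-1.$$
Both $\xi_j$ and $\varphi_j$ are $O(\varepsilon)$, and both lie in $\mathcal L$. For $\varphi_j$ this is because fitting a nearly complete graph multiplies $R_j$ by a function of $\mathbf U$, by (F1).

In particular, $Q_{j+1}=(1-\eta)E(Q_j)+\eta P+O(\varepsilon)$. The function $\gamma^2$ is convex and vanishes at $P$. So $\gamma(Q_{j+1})\le\rho\gamma(Q_j)+C\varepsilon$. For all $j\le t$ we get
$$|Q_j-\bar Q_j|+|E(Q_j)-\bar Q_j|\le C\kappa_j,\qquad|R_j-\bar Q_j|\le C(\kappa_j+\eta z_j).\tag{10}$$
It follows that $|u_j|\le C(\eta z_j+\varepsilon)$ and
$$u_j=\eta(P-\bar Q_j)+\eta(\hat P^0-P)+\bar Q_j(\xi_j+\varphi_j)+O\big((\eta+\varepsilon)\kappa_j\big).$$

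Since $\pi(E(Q_j))=\bar Q_j$, Taylor's theorem gives
$$\bar Q_{j+1}=\bar Q_j+\Pi_{\bar Q_j}u_j+O(|u_j|\kappa_j+|u_j|^2).$$
The projection fixes $P-\bar Q_j$ and annihilates $\bar Q_j(\xi_j+\varphi_j)$. It sends $\hat P^0-P$ to $\mu W+O(\mu z_j)$. Hence
$$\bar Q_{j+1}=(1-\eta)\bar Q_j+\eta(P+\mu W)+O\big((\eta+\varepsilon)\rho^j+(\eta+\varepsilon)\varepsilon+\eta^2\alpha_j^2+\eta\mu\alpha_j+\eta\mu^2\big).$$

The points $S(\alpha_j)$ satisfy this recursion with no error, and $S(1)=\bar Q_0$. Summing the errors with weights $(1-\eta)^{t-1-j}$ gives
$$|\bar Q_t-S(\alpha_t)|\le C\big((\eta+\varepsilon)\alpha_t+\varepsilon+\varepsilon^2/\eta+\mu\eta t\alpha_t+\mu^2\big)=o(z_t),\tag{11}$$
uniformly in $t$. Here we used $\mu\eta t\alpha_t\le C\mu\sqrt{\alpha_t}\le C\sqrt\mu\,z_t$.

By (10) and (11), $R_t=S(\alpha_t)+O(\rho^t)+o(z_t)$. Choose the constant $t_0$ so that $\rho^t/\alpha_t$ is sufficiently small for all $t\ge t_0$. For such $t$, (8) gives
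$$|D_\sigma(R_t)|\ge cz_t/2\ge c\mu/2\gg\varepsilon.$$
So $\mathcal H_{t+1}$ is nearly complete by (6), and $Q_{t+1}\in B$ by (4). For $t<t_0$, both facts follow from the analysis of the first iterations.

The estimates above now apply to step $j=t$. So (11) holds for $t+1$, which completes the induction for (9). Since $\beta$ was arbitrary, case (b) follows. □

One might hope to avoid the problem by starting from a sparse graph, or by changing the score. The next theorem shows that the completion step itself creates false dependences.

**Theorem 3.4** (pairs never measured together). Let $M=0$, and let $\mathcal G$ and $\mathcal H_0$ be any DAGs. Replace line 3 by any rule that returns a DAG $\mathcal H_{t+1}$ and $Q_{t+1}\in\mathcal M(\mathcal H_{t+1})$ with $|Q_{t+1}-R_t|=O(\omega)$, uniformly for $R_t$ in compact subsets of $\Delta$. Assume that $\omega\ge N^{-1/2}$ and $t_N\omega\to0$.

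Then for almost every $(P,Q_0)\in\mathcal M(\mathcal G)\times\mathcal M(\mathcal H_0)$, w.h.p. each of $\mathcal H_1,\dots,\mathcal H_{t_N}$ joins every two variables that share no dataset. In particular, this holds for the output of algorithm 1 with BIC, stopped when $Nf_t$ improves by less than a fixed positive tolerance.

*Proof.* Let $X$ and $Y$ share no dataset, and let $\sigma=(X\perp Y\mid\mathbf Z)$ for any $\mathbf Z$. We claim that $D_\sigma(E^t(Q_0))\ne0$ for all $1\le t\le\infty$ and almost every $(P,Q_0)$, where $E^\infty=\pi$. By analyticity it suffices to find one such pair for each $t$. Every DAG model contains the product distributions, so we look among those.

Let $P$ be uniform, and let $Q_0=P\,(1+s\varphi(X))(1+s\psi(Y))$, where $\varphi$ and $\psi$ are nonzero and have mean zero. Let $p>0$ and $q>0$ be the total weights of the datasets containing $X$ and $Y$, respectively.

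Every iterate has the form $P\,(1+x+y+z)$. Here $x$ and $y$ are centered functions of $X$ and of $Y$, and $z$ is a function of both that is centered in each. The defect is a fixed positive multiple of $z-xy$. The map $E$ multiplies the iterate by
$$1-\frac{px}{1+x}-\frac{qy}{1+y}.$$
Up to $O(s^3)$, one step therefore acts by
$$x\mapsto(1-p)x,\qquad y\mapsto(1-q)y,\qquad z\mapsto z-(p+q)xy.$$
After $t$ steps,
$$z-xy=-\frac{pq}{p+q-pq}\Big(1-(1-p)^t(1-q)^t\Big)s^2\varphi\psi+O(s^3).$$
The leading term is nonzero for every $t\ge1$. The formula also holds for $t=\infty$, because the iterates converge uniformly for complex $s$ near 0, as shown in lemma 3.2. This proves the claim.

Now consider the run. While it stays in the set $B$ with $r=\mathrm{KL}(P\|Q_0)+1$, we have $Q_{t+1}=E(Q_t)+O_P(\omega)$, uniformly in $t$. By lemma 3.2, each step raises $\mathrm{KL}(P\|Q_t)$ by at most $O_P(\omega)$ and moves $\pi(Q_t)$ by $O_P(\omega)$. Also $\gamma(Q_t)=O_P(\rho^t+\omega)$. So w.h.p. the run stays in $B$ up to time $t_N$, and
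$$|Q_t-\pi(Q_0)|\le C\rho^t+O_P(t_N\omega).$$
Thus $D_\sigma(Q_t)\ne0$ for $t_0\le t\le t_N$, where $t_0$ is a large constant. The same holds for $1\le t<t_0$, because $Q_t\to E^t(Q_0)$. Since $\mathbf Z$ was arbitrary, $X$ and $Y$ are adjacent by (F3).

For algorithm 1 with BIC we may take $\omega=\varepsilon$, by (4), and $t_N=\lfloor N^{1/4}\rfloor$. After $O(\log N)$ steps we have $\gamma(Q_t)=O_P(\varepsilon)$, so $N(\sup f-f_t)=O_P(\log N)$. The run then stops within $O_P(\log N)$ further steps, well before $t_N$. □

The hypothesis of theorem 3.4 also covers the BDeu score applied to the expected counts $NR_t$, with posterior mean parameters. On compact subsets of $\Delta$, Stirling's formula shows that this score differs from BIC by $O(1)$, and the parameters differ from those of (F1) by $O(1/N)$. By a union bound, theorems 3.3 and 3.4 also hold for the best of any fixed number of random restarts.

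## 4 Examples

**A false edge that ION excludes.** Let $\mathcal G$ consist of $A\to C\leftarrow B$, the edge $C\to D$, and an isolated node $F$. Let the datasets record $\{A,B,C,D\}$ and $\{D,F\}$.

Consider any DAG, possibly with latent variables, that has the same d-separations within each dataset. Conditioning on $C$ separates $A$ from $D$, which are otherwise connected. So $C$ is an ancestor of $A$ or of $D$. It is not an ancestor of $A$, since $B$ is connected to $C$ but not to $A$. So it is an ancestor of $D$. Any marginal connection between $F$ and $C$ would then connect $F$ to $D$.

Hence every structure consistent with the two datasets has $C$ and $F$ nonadjacent. By theorem 3.4, Structural EM joins them, from any initial graph and for almost all parameters.

**Incomplete records that destroy a correct answer.** Let $\mathcal G$ be a chain of $n\ge5$ ternary variables, with one dataset for each triple of variables. Every nonadjacent pair is separated inside some dataset, so no structure consistent with the datasets has a false edge.

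Now add $M=\lfloor N^{0.99}\rfloor$ complete records. For a faithful distribution, BIC applied to these records alone recovers the equivalence class of the chain. By theorem 3.3, Structural EM with BIC, run on all the records from a random fully connected start, keeps at least $\binom n2-3$ edges forever.

**Scattered missing values.** When entries are deleted independently, complete records are exponentially rare in $n$. The threshold $N/\log N$ then suggests that wrong fixed points persist until $N$ is doubly exponential. Theorem 3.1 fixes $n$, so this needs its own proof.

**Theorem 4.1** (scattered missing values). Fix $0<q<1$. Let $\mathcal V$ consist of $n$ independent fair bits, and let each entry of each record be observed independently with probability $q$. There is a constant $A=A(q)$ such that the following holds as $n\to\infty$. If
$$A^n\le N\le\exp(q^{-n/5}),$$
then w.h.p. algorithm 1 with BIC has a fixed point in which some node has $n-1$ parents.

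*Proof.* Treat each observation pattern as a dataset. Inequalities (2) and (3) and the first part of (4) are deterministic, so they still hold.

Let $O^*$ hide factors $C^n$, where $C$ depends only on $q$. We take $A$ so large that the terms $O^*(\varepsilon)$ below are $o(1)$ and the terms $O^*(\varepsilon^2)$ are $o(N^{-1/2})$.

Code the bits as $\pm1$, and let $e_T$ be the product of the bits in $T$. Write $2^nQ=\sum_Tc_T(Q)e_T$. For $T\ne\emptyset$, let $Nb_T$ be the sum of $e_T$ over the records in which all of $T$ is observed. By Chebyshev's inequality, w.h.p. the frequency of every pattern and value is within $O^*(N^{-1/2})$ of its mean.

Call a DAG *heavy* if some node has $n-1$ parents. Let $(\mathcal H,Q)$ maximize $f$ over heavy DAGs, and let $V$ be such a node of $\mathcal H$. By (3), $(\mathcal H,Q)$ minimizes $J_Q$ among heavy DAGs. It remains to show that no other DAG minimizes $J_Q$.

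By (2), $|Q-P|=O^*(\varepsilon)$. Expanding $g_Q$ shows that its coefficient on $e_T$, for $T\ne\emptyset$, is
$$b_T-q^{|T|}c_T(Q)+O^*(\varepsilon^2).$$
By (F1), $g_Q=R(Q)/Q$ does not depend on $V$. So this coefficient vanishes when $V\in T$. Hence
$$c_T(R(Q))=b_T/q^{|T|}+O^*(\varepsilon^2)\qquad(V\in T).$$

Call $T$ *good* if $|b_T|\ge q^{n/8}\sqrt{q^{|T|}/N}$. The variable $b_T$ has mean 0 and variance $q^{|T|}/N$. By the Berry–Esseen theorem, each nonempty $T$ is good with probability $1-o(1)$, uniformly in $T$. By Markov's inequality, w.h.p. all but $2^n/32$ sets are good.

Suppose that $(\mathcal H',Q')$ minimizes $J_Q$ and $\mathcal H'$ is not heavy. By (4), $\mathrm{KL}(R(Q)\|Q')\le2^n\varepsilon^2$, so $|Q'-P|=O^*(\varepsilon)$. By (F3), some $X$ and $Y$ are independent in $Q'$ given all other variables. So $\log Q'$ has no coefficient on any $T\supseteq\{X,Y\}$, and $c_T(Q')=O^*(\varepsilon^2)$ for these $T$.

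At least $2^n/16$ sets contain $\{X,Y,V\}$ and have size at least $n/2$. At least $2^n/32$ of them are good, and each of those satisfies
$$|c_T(R(Q))-c_T(Q')|\ge(1-o(1))\,q^{-n/8}N^{-1/2}.$$
Both distributions are uniform up to a factor $1+o(1)$. So Parseval's identity gives
$$\mathrm{KL}(R(Q)\|Q')\ge\tfrac13\sum_T\big(c_T(R(Q))-c_T(Q')\big)^2\ge\frac{2^nq^{-n/4}}{100N}.$$
For large $n$ this exceeds $2^n\varepsilon^2$, because $\log N\le q^{-n/5}$. This is a contradiction. □

## 5 Conclusions

On discrete datasets with overlapping variables, Structural EM can fail even though the values are missing completely at random and its score is consistent. The cause is that the structure step weighs imputed dependences as if they had been observed $N$ times. With BIC, correctness from every start requires far more than $N/\log N$ complete records. No penalty proportional to dimension in the range $1\ll\lambda\ll N$ brings the threshold below $N^{2/3}$. Without complete records, random fully connected starts lead to graphs with missing edges inside at most one dataset. This supports the choice made in [1] to integrate local structures instead of imputing.

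The results have limits. They are asymptotic and concern algorithm 1, which may differ in detail from the implementation used in [1]. For the chain starts used there, we prove the edges of theorem 3.4 but not the full description of theorem 3.3. Theorem 3.3 leaves open the range $0<M=O(\lambda^2)$, and its case (b) restricts binary variables. Theorem 4.1 exhibits a wrong fixed point but does not show that typical runs reach it.

Variants that insert parameter-only EM steps have the same fixed points as algorithm 1, but we have not analyzed their trajectories. Searches with a bound on the number of parents, and Gaussian models, need separate treatment.
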